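# The Complexity of Nash Equilibria in Timed Network Games with Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a timed network game, selfish players move through a network whose edges are guarded by clocks. They pay for the time they spend in each vertex, at a rate that depends on its load. Avni, Guha and Kupferman proved that every such game with non-strict guards has a pure Nash equilibrium (NE), and conjectured that one can be found in polynomial space.

We prove the conjecture. With $k$ players, each having $N$ discrete configurations, the NE we find ends by time $N^k$ regardless of the latencies. In congestion games, it costs at most $k$ times the social optimum. We then give matching lower bounds for one-clock congestion games, with numbers written in binary. Finding any NE is PSPACE-hard, both with two players and, for many players, with guard constants at most $3$. Every NE may need time $N^{\Omega(k)}$. For every $k\ge2$ and $0<\epsilon<1$, no algorithm always finds an NE within a factor $k-\epsilon$ of the cheapest one. We also show that, with one clock, the best-response problem is NP-complete and the social-optimum problem is PSPACE-complete.

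## 1 Introduction

In a *network game*, each player chooses a route from her source to her target, and the price of a resource depends on how many players use it. The price grows with the load in *congestion games*, and is divided among the users in *cost-sharing games*. Rosenthal's potential function [18] shows that these games have a pure *Nash equilibrium* (NE, for short).

*Timed network games* (TNGs, for short), due to Avni, Guha and Kupferman [4, 5, 6], let players affect each other only when they use a resource simultaneously. The network is a timed automaton [2], and a strategy specifies both a path and the time spent in each of its vertices. The main theorem of [5] is that every TNG has an *integral* NE, namely one in which all moves occur at integer times. Other equilibria can be much cheaper.

**Example 1.** Two messages first spend a time unit in a gateway. It is free for a single message and costs $10$ for each of two. Later, message 1 divides one time unit between two routers as its owner likes, while message 2 spends that whole unit in one of them. A router is free for a single message and costs $2$ per time unit for each of two. Message 2 may also bypass the entire network at price $11$.

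If message 1 divides its time evenly, the bypass is a best response, and we get an NE of total cost $11$. If message 1 moves only at integer times, one router is empty and the bypass is not a best response. Thus every integral NE costs at least $20$. ∎

We first review related work. Finding an NE is PLS-complete in untimed network games [12] and in TNGs whose single clock is never reset [4]. In untimed congestion games, PSPACE-hardness arises when the NE must be reachable from a given profile by improving moves [12, 1]. Bertrand et al. [7] and Goeminne, Markey and Sankur [14] study discrete-time variants with adaptive strategies. There, the existence of an NE of bounded cost is decidable in exponential space. Undecidability is known for zero-sum priced timed games with several clocks [10, 8], and for constrained equilibria in stochastic and concurrent games [19, 9]. In those games the players observe each other, whereas in a TNG each commits to a single path.

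The closest work is [5]. Consider a $k$-player TNG with vertices $V$, clocks $C$ and largest guard constant $\chi$, and let
$$N=|V|\cdot(\chi+2)^{|C|}.$$
The NE of [5] is the outcome of a best-response sequence. It ends by time $O(\rho N+N^k)$, where $\rho$ is the optimal social cost after the latencies are scaled to integers, times $\log k$ for cost sharing. The authors conjecture that an NE can be found in polynomial space, and ask for a lower bound. They also leave the one-clock best-response and social-optimum problems between NP and PSPACE. To our knowledge, these questions have remained open.

We strengthen the existence theorem as follows (Theorem 9). As in [5], guards are non-strict and numbers are written in binary. Every TNG has an integral NE that is computable in polynomial space and ends by time $N^k$. Its cost is within a factor $k$ of the optimum in congestion games, and within the harmonic number $H_k$ in cost-sharing games. The proof is short: we minimize the potential directly. Most of the paper is devoted to three matching lower bounds, all with a single clock.

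- **Complexity.** Finding any NE is PSPACE-hard for two players, in both congestion and cost-sharing games (Theorem 10). For congestion games with many players, it is PSPACE-hard even when $\chi=3$ (Theorem 12).
- **Cost.** For congestion games with any fixed $k\ge2$ and $0<\epsilon<1$, it is undecidable whether some NE is socially optimal or every NE costs more than $k-\epsilon$ times the optimum (Theorem 14). So a factor $k$ from the cheapest NE is achievable in polynomial space, and no smaller factor is achievable by any algorithm. With one strict guard, even the existence of an NE is undecidable (Corollary 15).
- **Time.** There are congestion games in which every NE needs time $N^{\Omega(k)}$ (Theorem 16). The lower bound on time in [5] concerns social optima only.

Along the way we close the two one-clock gaps (Theorems 5 and 8).

The difficulty in the bounds on complexity and time is that they concern *every* NE. Players who can jointly simulate a long computation may also be in equilibrium when they all stop early, or when one cheats because another has left. Our constructions give some single player a profitable deviation from each such profile.

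## 2 Preliminaries

### 2.1 Timed networks and timed network games

We use the model of [5]. A *guard* over a nonempty set $C$ of clocks is a conjunction of constraints $x\sim m$, with $x\in C$, ${\sim}\in\{\le,=,\ge\}$ and $m\in\mathbb N$. A *timed network* $\langle C,V,E\rangle$ is a directed graph in which each edge carries a guard and a set of clocks to reset. A *timed path* is a finite path with non-decreasing real traversal times for its edges. The clocks start at $0$ and advance with time. The path is *legal* if each guard holds when its edge is traversed.

A TNG consists of a timed network, a source $s_i$ and a target $u_i\neq s_i$ for each player $i\in[k]$, and a *latency function* $\ell_v:[k]\to\mathbb Q_{\ge0}$ for each vertex $v$. The players are listed explicitly. In a *congestion* TNG, each $\ell_v$ is non-decreasing. In a *cost-sharing* TNG, $\ell_v(l)=c_v/l$. A vertex is *free* if $\ell_v\equiv 0$.

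A *strategy* of Player $i$ is a legal timed path from $s_i$ to $u_i$. Each player has her own copy of the clocks, and she leaves the network when her path ends. A *profile* $P$ consists of a strategy for each player, and it *ends* when the last player leaves. Strategies and profiles are *integral* if all their traversal times are integers.

Let $load_P(v,t)$ be the number of players in $v$ at time $t$. While in $v$, a player pays at rate $\ell_v(load_P(v,t))$. The total payment of Player $i$ is $cost_i(P)$, and $cost(P)=\sum_i cost_i(P)$. In the upper bounds we *normalize* the game by multiplying all latencies by their least common denominator.

### 2.2 Stability and efficiency

A *best response* of a player minimizes her cost given the strategies of the others. In an NE, every strategy is a best response. We write $SO$ for the infimum of $cost(P)$ over all profiles. The *price of stability* (PoS) is the infimum of $cost(P)/SO$ over all NEs $P$.

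The timed version of Rosenthal's potential [5] is
$$\Psi(P)=\int_0^\infty\sum_{v\in V}\ \sum_{l=1}^{load_P(v,t)}\ell_v(l)\,dt .$$
The difference $\Psi(P)-cost_i(P)$ is the same integral with Player $i$ removed. Hence a deviation changes $\Psi$ by exactly the change in the deviator's cost. Comparing integrands gives
$$\Psi\le cost\le k\Psi\ \ \text{(congestion)},\qquad cost\le\Psi\le H_k\cdot cost\ \ \text{(cost sharing)}.\tag{1}$$

Profiles can be exponentially long, so space bounds do not count the write-only output. We say that finding an NE is *PSPACE-hard* for a class of games if instances of a PSPACE-complete problem can be mapped in polynomial time to games in the class so that, in every NE, the first edge of the last player gives the answer.

## 3 The Best-Response and the Social-Optimum Problems

In the *best-response* (BR) problem, we are given a TNG, explicit integral strategies for Players $1,\dots,k-1$, and a threshold $\mu$. We ask whether Player $k$ can pay at most $\mu$. In the *social-optimum* (SOPT) problem, we ask whether some profile costs at most $\mu$. The tools we develop for these problems are used throughout the paper.

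### 3.1 From TNGs to finite graphs

Each of $cost_i$, $cost$ and $\Psi$ is an integral, over time, of a non-negative function of the players' positions. We call this function the *rate*. The first lemma applies the digitization technique of [16].

**Lemma 2.** *Let $F\in\{cost_i,cost,\Psi\}$. For every profile $P$, there is an integral profile $P'$ with $F(P')\le F(P)$ that keeps all the integral strategies of $P$.*

*Proof.* For $\theta\in[0,1)$, obtain $P^\theta$ by replacing each traversal time $\tau$ by $\lfloor\tau+\theta\rfloor$. This map is monotone, fixes the integers, and commutes with adding an integer. It therefore preserves every constraint $\tau-\tau'\sim m$, so the new paths are legal.

An edge traversed at time $\tau$ in $P$ is traversed by time $m\in\mathbb N$ in $P^\theta$ iff $\tau<m+1-\theta$. So, for all but finitely many $\theta$, the positions in $P^\theta$ during $(m,m+1)$ are those in $P$ at time $m+1-\theta$. Hence $\int_0^1F(P^\theta)\,d\theta=F(P)$, and some $P^\theta$ is as required. ∎

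The next lemma uses a discrete form of the product construction of [5, Theorem 6].

**Lemma 3.** *Let $F\in\{cost,\Psi\}$. The minimum of $F$ over all profiles is attained by an integral profile that ends by time $N^k$. The minimum and such a profile are computable in polynomial space.*

*Proof.* A *state* of a player is a vertex together with clock values in $\{0,\dots,\chi+1\}$, where $\chi+1$ stands for all values above $\chi$. There are $N$ states. In a *step*, a player traverses finitely many edges in zero time and then lets one time unit pass. If she has just traversed an edge into her target, she may instead move to an absorbing state $\bot$.

Consider the graph on $k$-tuples of states in which an arc is a step of every player. The weight of an arc is the rate of $F$ at its head. Integral profiles correspond to paths from the initial tuple to $(\bot,\dots,\bot)$, and $F$ is the weight of the path. By Lemma 2, a lightest path minimizes $F$ over all profiles, and we may take it to be simple.

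No clock is $0$ after a time unit has passed. So a step of one player has at most $N$ possible outcomes, including $\bot$. Thus the path has at most $N^k$ arcs, which gives the time bound.

Arcs can be recognized in polynomial space. Given a tuple and binary numbers $m$ and $w$, we can decide whether the tuple reaches $(\bot,\dots,\bot)$ with at most $m$ arcs and weight at most $w$, by guessing one arc at a time. By Savitch's theorem, this test takes polynomial space. Binary search gives the minimum weight. We then repeatedly choose the first arc after which the test succeeds with the remaining budgets. The zero-time edge sequences within each step are printed in the same way. ∎

**Lemma 4.** *If the other players use integral strategies that end by time $T\in\mathbb N$, then Player $i$ has an integral best response that ends by time $T+N$.*

*Proof.* Integral strategies have costs in $\mathbb N$, so by Lemma 2 an integral best response exists. Take one that ends earliest. If it ends after $T+N$, a state repeats among the times $T,\dots,T+N$. The player is alone after time $T$, so removing the part between the repetitions does not increase her cost. This contradicts our choice. ∎

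### 3.2 The best-response problem

We use a theorem of Eisenbrand and Shmonin [11]. Let $X\subseteq\mathbb Z^d$ be a finite set whose entries have absolute value at most $M$. Then every non-negative integer combination of $X$ is also such a combination of at most $2d\log_2(4dM)$ vectors of $X$.

**Theorem 5.** *The BR problem for one-clock TNGs is NP-complete.*

*Proof.* Hardness is shown in [5, Theorem 5]. For membership, take the best response of Lemma 4. All its times, clock values and costs are integers with polynomially many bits. Cut it at the times at which the other players move, and guess the time, vertex and clock value at each cut and at the end. In each of the polynomially many pieces, every vertex has a fixed rate. It remains to certify the duration and an upper bound on the cost of one piece.

A *segment* is a path that resets the clock at most on its last edge. We first shorten each segment. Set aside its resetting edge, and cut it whenever the clock reaches or leaves $0$ or a guard constant. Each part either takes no time, or traverses all its edges while the clock is in one open interval containing no constant. Guards are closed, so in both cases the edges of the part are enabled throughout it.

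Replace the part by a simple path to its cheapest vertex, a wait there for its whole duration, and a simple path to its last vertex. The segment now has polynomially many edges, the same endpoints and duration, and no greater cost.

A piece consists of a first segment, a sequence of *full* segments, and a last segment, where a full segment starts with clock value $0$ and ends with a reset. For each pair $v,v'$ of vertices, consider the vectors $(1,\text{duration},\text{cost})$ of the full segments from $v$ to $v'$. By [11], their sum is a non-negative integer combination of polynomially many of them. The first coordinate ensures that the number of segments is unchanged, so we can substitute the new segments for the old ones.

The certificate lists the first and last segments, and polynomially many full segments with binary multiplicities. The verifier checks that each segment is legal, and adds up durations and costs. It checks that the full segments can be ordered into a walk with the right endpoints using Euler's degree and connectivity conditions. ∎

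### 3.3 From round games to one-clock TNGs

In our lower bounds, players must meet in a vertex without being able to exchange routes there. We use the clock to tell them apart.

A *track* is a finite directed graph whose nodes are called *stays*. A stay names a vertex and a duration, which is a natural number or a closed interval with natural endpoints. There is an initial stay and a final stay, both of duration $0$, and the final stay has no successor. A *route* is a path between them, together with a choice of durations.

Suppose every player has a track. A stay is *private* if no other stay names its vertex, and is *shared* otherwise. We call the tracks *separated* if the following hold.

- Initial and final stays are private, and no track names a vertex twice.
- A shared stay has a fixed duration and a single predecessor, which is private and has a fixed duration. The duration of the predecessor is the *lead-in* of the stay.
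- If stays of Players $i<j$ name the same vertex, then the lead-in of $j$'s stay exceeds the lead-in plus the duration of $i$'s stay.

**Lemma 6.** *Given separated tracks, we can construct in polynomial time a one-clock timed network in which the strategies of each player are exactly the routes of her track.*

*Proof.* The source and target of a player are the vertices of her initial and final stays. Every arc becomes an edge, which resets the clock $x$ unless it enters a shared stay. An edge leaving a private stay requires $x$ to match the duration. An edge leaving a shared stay requires $x$ to equal the lead-in plus the duration. The legal paths from $s_i$ to $u_i$ within track $i$ are then its routes.

A path that enters a shared vertex along track $j$ does so with $x$ equal to the lead-in of $j$. The outgoing edges of all tracks $i<j$ are then disabled. So the track index never decreases along a legal path. A path from $s_i$ to $u_i$ starts and ends in track $i$, and hence never leaves it. ∎

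We describe tracks in a more convenient language. In a *round game*, each player has a finite directed multigraph of *modes*, some initial and some final. A mode has a non-negative *fee*. An arc has a *shift*, which is an integer or a closed interval with integer endpoints. Fees and shifts are $0$ unless stated otherwise.

A *play* is a path $q_0,q_1,\dots$ from an initial mode to a final mode, together with real *phases* $\varphi_0=0,\varphi_1,\dots$ such that $\varphi_{t+1}-\varphi_t$ matches the shift of the arc taken. In round $t$, the player has mode $q_t$ and phase $\varphi_t$.

Players interact through *contacts* $(q,I;q',I';w)$. Here $q$ and $q'$ are modes of different players, $I$ and $I'$ are intervals with integer endpoints, and $w\ge0$ is a rational *weight*. If in some round the two players have modes $q,q'$ and phases $\varphi,\varphi'$, the *overlap* of the contact in that round is the length of $(I+\varphi)\cap(I'+\varphi')$. Otherwise it is $0$.

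The *nominal cost* of a player is a sum over her rounds. In each round she pays the fee of her mode. For each contact of that mode, with interval $I$ on her side, weight $w$ and overlap $o$, she also pays
$$w\cdot o\ \ \text{(congestion version)}\qquad\text{or}\qquad w\cdot(2|I|-o)\ \ \text{(cost-sharing version)}.$$

**Lemma 7.** *Let $D\ge1$ be an integer that bounds the absolute values of all shifts and interval endpoints of a round game. For either version, we can construct in polynomial time a one-clock TNG of that type whose strategies are the plays, such that:*

1. *A player pays exactly her nominal cost if, in the rounds she plays, the phases of all players lie in $[-D,D]$.*
2. *In the congestion version, she always pays at least her nominal cost.*
3. *If all shifts are $0$, all intervals are $[0,1]$ and $D=1$, then all guard constants are at most $3$.*

*Proof.* Number the contacts $1,\dots,m$, and let $\Pi=6D(m+1)$. Contact $r$, of weight $w$, gets a vertex $g_r$. Its latency is $w(l-1)$ in the congestion version and $2w/l$ in the cost-sharing version. All other vertices are private.

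A player with mode $q$ and phase $\varphi$ begins round $t$ at time $t\Pi+\varphi$. She first spends one time unit in a vertex that charges the fee of $q$. For each contact $r$ of $q$, with interval $I$ on her side, she is in $g_r$ during $t\Pi+\varphi+6Dr+I$. She spends the rest of the round in free vertices. The last wait depends on the arc she takes, and makes the round last $\Pi$ plus the shift. Her last round lasts $\Pi$. This describes a track of polynomial size.

At least $4D$ free time units precede each stay in $g_r$. Give the player with the smaller index lead-in $0$. If her interval is $I$, give the other player lead-in $|I|+1\le 3D$. The tracks are now separated, and Lemma 6 applies.

Two stays in $g_r$ in the same round intersect for exactly the overlap of contact $r$. In the congestion version, meetings between different rounds can only add cost, which proves 2.

Under the assumption of 1, the player's shared stays in round $t$ lie within $[t\Pi+4D,(t+1)\Pi-4D]$. Every other player completes her earlier rounds by time $t\Pi+D$, and does not begin round $t+1$ before $(t+1)\Pi-2D$. So different rounds do not meet, which proves 1.

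For 3, split all free waits other than the lead-ins into unit stays. The lead-ins are $0$ and $2$, and shared stays last one unit. ∎

### 3.4 The social-optimum problem

A *bounded one-counter automaton* has states $Q$, a binary bound $b\ge1$, and transitions $(q,\delta,q')$ that add an integer $\delta\in[-b,b]$ to a counter. A run starts in $q_0$ with counter $0$, and it is *valid* if the counter stays in $[0,b]$. Deciding whether a valid run reaches a given state with a given counter value is PSPACE-complete [13].

The target value can be tested by subtracting it, adding $b$ and subtracting $b$. So we may assume that valid runs enter the target state $q_f$ only with counter $0$, and that the only transition from $q_f$ is a loop adding $0$. We may also assume that $q_f$ is reachable in the transition graph. Let $n=|Q|(b+1)$. If a valid run reaches $q_f$, then one with exactly $n$ transitions does, and we call the instance *positive*.

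Haase, Ouaknine and Worrell [15] store such a counter in the difference of two clocks. We store it in the time difference between two players.

**Theorem 8.** *The SOPT problem is PSPACE-complete for one-clock TNGs with two players, both for congestion and for cost sharing.*

*Proof.* Membership follows from Lemma 3. In both reductions, Player 1 has an initial mode *tick*, with a loop and an arc to a final mode *end*. Her only choice is the number $\nu\ge1$ of ticks. She is in *end* in round $\nu$.

*Congestion.* The modes of Player 2 are the states, with $q_0$ initial and $q_f$ final. A transition $(q,\delta,q')$ is an arc with shift $\delta$, so her phase is the counter value. Let $D=2b+1$. Each $q\in Q$ has three contacts:
$$(\mathit{tick},[-b,0];q,[0,1];3),\quad(\mathit{tick},[b+1,2b+1];q,[0,1];3),\quad(\mathit{end},[-b,2b+1];q,[0,1];3).$$
We claim the following.

> **(A)** If the instance is positive and $\nu\ge n+1$, then Player 2 has a play for which both players pay $0$. If the instance is negative, she always pays at least $3$.

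In a positive instance, a valid run with $n$ transitions creates no overlap. In a negative instance, every play has a first round $t$ with phase outside $[0,b]$, and this phase lies in $[-b,2b]$. If $t<\nu$, a *tick* contact has overlap $1$ in round $t$. Otherwise, an *end* contact has overlap $1$ in round $\nu$. This proves (A), so $SO=0$ iff the instance is positive.

*Cost sharing.* Let
$$K=n+1,\qquad Y=2|Q|(b+1)K(n+1)+1,\qquad Z=(n+3)(Y+1),\qquad A=(n+1)(Y+1)+Z,$$
and let $D=2Z(b+1)K$. Note that $2Z=A+2(Y+1)$.

The modes of Player 2 are the states, each with fee $Y$, and a single final mode *acc* that follows $q_f$. A transition $(q,\delta,q')$ has shift $K\delta+1$. So after $t$ transitions, with counter value $c$, her phase is $Kc+t$. The contacts are
$$(\mathit{tick},[0,(b+1)K];q,[0,1];1)\ \text{ for } q\in Q,\qquad(\mathit{end},[n,n+1];\mathit{acc},[0,1];Z).$$
Thus $n+1$ ticks without overlaps cost Player 1 exactly $Y-1$. In a round $t\le n$ with modes *tick* and $q$, the overlap is $1$ if $c\in[0,b]$, and is $0$ otherwise. We claim the following.

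> **(B)** If the instance is positive and $\nu=n+1$, then Player 2 can pay $A$. If she pays less than $2Z$, then she makes exactly $n$ transitions, $\nu=n+1$, and she pays $A+e$, where $e$ is the number of rounds $t\le n$ with counter outside $[0,b]$.

For the first part, she follows a valid run with $n$ transitions. Now suppose she pays less than $2Z$. Because of the fees, she makes fewer than $2Z$ transitions. Her phases therefore lie in $[-D,D]$, and both players pay their nominal costs.

The contact of weight $Z$ must have positive overlap, as otherwise it alone costs her $2Z$. Her phases are integers, so she is in *acc* in round $\nu$ with phase $n$. Her number of transitions is thus congruent to $n$ modulo $K$. With $n+K$ or more transitions, she would pay at least $A+K(Y+1)\ge2Z$. Hence there are exactly $n$, and (B) follows.

In the situation of (B), Player 1 pays $(Y-1)-(n+1-e)+Z$. The total cost is then $\mu+2e$, where $\mu=2Z+(n+2)Y-1$. So a positive instance has a profile of cost $\mu$. Conversely, consider a profile of cost at most $\mu$. Player 1 pays at least $Z$, so Player 2 pays at most $\mu-Z<2Z$. Then (B) applies with $e=0$, and the instance is positive. ∎

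## 4 Finding a Nash Equilibrium

We begin with the strengthened existence theorem.

**Theorem 9.** *Every TNG has an integral NE that ends by time $N^k$ and is computable in polynomial space. Its cost is at most $k\cdot SO$ in congestion TNGs, and at most $H_k\cdot SO$ in cost-sharing TNGs.*

*Proof.* Let $P$ be the minimizer of $\Psi$ given by Lemma 3. A profitable deviation, integral or not, would decrease $\Psi$, so $P$ is an NE. The cost bounds follow from (1) by the standard argument of [3]. For every profile $O$, we have $cost(P)\le k\Psi(P)\le k\Psi(O)\le k\cdot cost(O)$ for congestion, and $cost(P)\le\Psi(P)\le\Psi(O)\le H_k\cdot cost(O)$ for cost sharing. ∎

We turn to lower bounds. In the games of Theorem 8, Player 1 may leave too early for a valid run to be completed. We exclude such equilibria by giving Player 2 an alternative that keeps Player 1 in the network.

**Theorem 10.** *Finding an NE is PSPACE-hard for one-clock TNGs with two players, both for congestion and for cost sharing.*

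*Proof.* We add a route *quit* to the track of Player 2 in each game of Theorem 8. We show that, in every NE, she quits iff the instance is negative. Recall that $\Pi$ is the length of a round.

*Congestion.* Add a vertex $z$ with latency $l-1$. After her last round, Player 1 spends one time unit in $z$, with lead-in $0$. A quitting Player 2 spends two time units in a private vertex at total cost $1$, and then stays in $z$ until time $(n+2)\Pi$. The tracks remain separated. Quitting costs $1$ if $\nu\ge n+1$, and $2$ otherwise.

In a negative instance, Player 2 quits in every NE, by (A). Suppose she quits in an NE of a positive instance. Player 1 then pays $0$ if $\nu\ge n+1$ and $1$ otherwise, so $\nu\ge n+1$. By (A), Player 2 can deviate and pay $0$, a contradiction.

*Cost sharing.* Add a mode *rej* with fee $A+\frac12-Y$, and the contact $(\mathit{end},[0,1];\mathit{rej},[0,1];Y)$. A quitting Player 2 waits for free until time $(n+1)\Pi$ and then plays a single round in *rej*. She pays $A+\frac12$ if $\nu=n+1$, and $A+Y+\frac12$ otherwise. Both amounts are below $2Z$.

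Suppose she does not quit in some NE. She then pays less than $2Z$, so $\nu=n+1$ by (B). She therefore pays at most $A+\frac12$. Hence $e=0$ and the instance is positive.

Suppose she quits in some NE. Player 1 pays $(Y-1)+2Z+Y$ if $\nu=n+1$, and at least $2Z+2Y$ otherwise. Hence $\nu=n+1$. If the instance were positive, Player 2 could deviate and pay $A$. So it is negative. ∎

Theorem 10 relies on large guard constants. With one clock and small constants, a best response to integral strategies is a shortest path in a graph whose size is polynomial in the game and in the duration of those strategies. We show that finding an NE is nevertheless PSPACE-hard, because the players can be forced to run a long computation.

A *cascade* consists of $k$ *streams* $y_1,\dots,y_k$, each a sequence over a finite alphabet with a given value $y_j(0)$. Stream $j$ has at most two *inputs*, which are streams of smaller index. A table gives $y_j(t)$ from $y_j(t-1)$ and the values of the inputs at time $t$.

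Fix $B\ge2$. Let $d_j(t)$ be the $j$-th least significant base-$B$ digit of $t$. Let $c_j(t)$ be $1$ if $B^{j-1}$ divides $t+1$, and $0$ otherwise. For $1\le n<k$, a *$(B,n)$-cascade* is one with $y_j=(d_j,c_j)$ for all $j\le n$. These streams have the required form. Indeed, $c_1\equiv1$, for $j>1$ we have $c_j(t)=1$ iff $y_{j-1}(t)=(B-1,1)$, and $d_j(t)=d_j(t-1)+c_j(t-1)\bmod B$.

**Lemma 11.** *Given a $(B,n)$-cascade, we can construct in polynomial time a $k$-player one-clock congestion TNG with guard constants at most $3$ and integer latencies of magnitude $O(k^3B^n)$, as follows. Player $j$ chooses a last round $t_j$ and announces a value for $y_j(t)$ in each round $t\le t_j$. In every NE, all announcements are correct and $t_j\ge B^n-j+1$ for all $j$.*

*Proof.* We define a round game with no fees or shifts, in which all intervals are $[0,1]$, and apply Lemma 7 with $D=1$. A contact then simply charges its weight to both players whenever its two modes occur in the same round.

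*Modes.* A *record* of Player $j$ consists of a value for $y_j$, which she announces, and a value for each input of stream $j$. Her record in round $0$ is the correct one. In later rounds she chooses the input values freely, and her own value follows from the table. A mode is a record together with the number $\sigma=\min\{2,t_j-t\}$. This meaning of $\sigma$ is enforced by allowing any initial value, only the changes $2\to2$, $2\to1$ and $1\to0$, and final modes exactly when $\sigma=0$.

*Mismatches.* Let $U=k(B^n+1)$. A *mismatch* occurs in a round if a player records a value for an input $i$ while Player $i$ announces a different one. It costs both players $2kU$.

*Links.* For $j<k$, let $\lambda_j=t_j-t_{j+1}$. There is exactly one round that both Player $j$ and Player $j+1$ play and in which one of them has $\sigma=0$. Their modes in this round show whether $\lambda_j$ is $0$, $1$, or neither. In this round we charge both players
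$$p_j=\begin{cases}(k-j)\lambda_j+k(B^n-a_j)&\text{if }\lambda_j\in\{0,1\},\\ (k-j)U&\text{otherwise.}\end{cases}$$
For $j\le n$, we set $a_j=B^{j-1}(d+\lambda_jc)$, where $(d,c)$ is the announcement of Player $j$ in this round. For $j>n$, we set $a_j=0$. In the first case we have $0\le p_j<U$. All weights are at most $2kU$, which gives the bound on the latencies.

We use the following observation twice.

> $(*)$ If $\lambda_j\notin\{0,1\}$, and Player $j+1$ has a play with last round $t_j$ that involves her in no mismatch, then this play is a profitable deviation.

Indeed, she currently pays at least $(k-j)U$. After deviating, she pays less than $U$ for link $j$, and at most $(k-j-1)U$ for link $j+1$ if it exists.

Now fix an NE.

*Step 1: there is no mismatch.* All records in round $0$ are correct. So a player who stops in round $0$ pays only for her links, at most $2(k-1)U$. This is less than the cost of one mismatch.

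*Step 2: all records are correct.* If $t_{j+1}>t_j$, then Player $j+1$ can truncate her sequence of records at round $t_j$. This creates no mismatch, contradicting $(*)$. Hence $t_1\ge\dots\ge t_k$. So in each round of a player, the owners of her inputs are present. By Step 1 and induction on $j$, all records are correct.

*Step 3: every $\lambda_j$ is $0$ or $1$.* Otherwise, Player $j+1$ can extend her play to round $t_j$ with correct records. By Step 2 this creates no mismatch, contradicting $(*)$.

*Step 4: $t_1\ge B^n$.* Let $h_j(t)=B^{j-1}\lfloor t/B^{j-1}\rfloor$. Then
$$h_j(t)-h_{j+1}(t)=B^{j-1}d_j(t)\qquad\text{and}\qquad h_j(t+1)-h_j(t)=B^{j-1}c_j(t).$$
Consider any profile with correct records, all $\lambda_j\in\{0,1\}$, and $t_{n+1}<B^n$. The identities above, at $t=t_{j+1}$, give $a_j=h_j(t_j)-h_{j+1}(t_{j+1})$ for $j\le n$. These terms sum to $h_1(t_1)-h_{n+1}(t_{n+1})=t_1$. Therefore
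$$\sum_{j<k}p_j=k(k-1)B^n+\sum_{j<k}(k-j)\lambda_j-k\,t_1.\tag{2}$$

Suppose that $t_1<B^n$ in the NE. If all $\lambda_j$ are $0$, let Player 1 add one correct round. This changes (2) by $(k-1)-k=-1$. Otherwise, let $j$ be the largest index with $\lambda_j=1$, and let Player $j+1$ add one correct round. This changes (2) by $-(k-j)+(k-j-1)=-1$.

In both cases the new profile satisfies the conditions for (2), and only the links of the deviating player change. So her cost drops by $1$, a contradiction. Steps 3 and 4 give $t_j\ge B^n-j+1$. ∎

**Theorem 12.** *Finding an NE is PSPACE-hard for one-clock congestion TNGs with guard constants at most $3$, where the number of players is part of the input and the latencies are written in binary.*

*Proof.* Consider a quantified Boolean formula $\mathsf Q_mx_m\cdots\mathsf Q_1x_1\,\psi$, where $\psi$ is a circuit with $g\ge1$ gates of fan-in at most two. We build a $(2,n)$-cascade with $n=m+g+3$.

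After the $n$ counter streams comes one stream per gate. These evaluate $\psi$ on the assignment $x_j=d_j(t)$. Let $z_0$ be the stream of the output gate. Next, for $j=1,\dots,m$, add the stream
$$z_j(t)=\begin{cases}z_j(t-1)&\text{if }c_j(t)=0,\\ z_{j-1}(t)&\text{if }y_j(t)=(0,1),\\ z_j(t-1)\circ_j z_{j-1}(t)&\text{if }y_j(t)=(1,1),\end{cases}$$
where $\circ_j$ is $\vee$ if $\mathsf Q_j=\exists$, and $\wedge$ otherwise. The last stream copies $z_m(t)$ when $y_m(t)=(1,1)$, and otherwise keeps its value. The values at time $0$ are given by the same rules, with previous values $0$.

We claim that whenever $2^j$ divides $t+1$, the bit $z_j(t)$ is the value of $\mathsf Q_jx_j\cdots\mathsf Q_1x_1\,\psi$ with $x_i=d_i(t)$ for $i>j$. This follows by induction on $j$. The value for $x_j=0$ is stored at time $t-2^{j-1}$, is kept until time $t$, and is then combined with the value for $x_j=1$. So from time $2^m-1$ on, the last stream holds the truth value of the formula.

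There are $k=2n-2$ streams. By Lemma 11, in every NE we have $t_k>2^n-k\ge2^m$, so the last announcement of Player $k$ is the truth value.

To expose it in her first edge, replace her graph of modes by two copies, indexed $0$ and $1$, with the same contacts. In copy $\beta$, only modes announcing $\beta$ remain final. Every old play corresponds to exactly one new play, with the same costs, and the first edge identifies the copy. ∎

## 5 Equilibrium Inefficiency

By Theorem 9, the PoS of a $k$-player congestion TNG with $SO>0$ lies between $1$ and $k$. We show that no algorithm can distinguish the two ends of this range.

As in [10, 8], one player simulates a two-counter machine using exponentially small delays, and another audits her. Here the auditor cannot observe the simulation. The equilibrium condition makes up for this, since it quantifies over all possible audits.

We use machines whose transitions carry one of the operations *inc*, *dec* (blocked at zero), *zero* (blocked at positive values) and *skip*. The counters start at $0$, and successive operations apply alternately to the first and the second counter. The halting state is not initial, has no outgoing transition, and is reachable in the transition graph. By inserting *skip* transitions into a Minsky machine [17], one sees that halting is undecidable for such machines.

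**Lemma 13.** *Given a two-counter machine, we can construct a one-clock congestion TNG with two players and separated tracks, in which every vertex has latency $0$ at load $1$, such that the following holds. The machine halts iff Player 1 has a strategy against which every strategy of Player 2 costs at least $8$.*

*Proof.* We define a round game and apply Lemma 7 with $D=5$.

*Player 1.* She starts with two fixed modes, in rounds $0$ and $1$, both with phase $0$. Her later modes are the transitions along a path from the initial state to the halting state. The transitions into the halting state are her final modes. Every arc into a transition mode has shift $[-1,1]$.

A counter value $c$ is represented by the phase $1-2^{-c}$. A transition $\tau$ in round $t\ge2$ makes *demands* on the pair $(\varphi,\varphi')=(\varphi_{t-2},\varphi_t)$. It demands $0\le\varphi'\le1$ and, according to its operation,
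$$\mathit{inc}:\ 2\varphi'=1+\varphi,\qquad \mathit{dec}:\ \varphi'=2\varphi-1,\qquad \mathit{zero}:\ \varphi'=\varphi=0,\qquad \mathit{skip}:\ \varphi'=\varphi.$$
A play is *faithful* if it meets all demands. By induction, the phases of a faithful play represent the true counter values. In particular, decrementing $0$ would require $\varphi'=-1$, which is excluded. So a faithful play exists iff the machine halts.

Write the demands as inequalities $g(\varphi,\varphi')=g_1(\varphi)+g_2(\varphi')\ge0$, with $g_1$ and $g_2$ affine and the constant term placed in $g_1$. Then $|g_1|,|g_2|\le4$ on $[-1,2]$.

*Player 2.* Her phase is always $0$. She spends any number of rounds, possibly none, in a mode *idle*. She then chooses a transition $\tau$ and one of its demands $g$, plays three modes $(\tau,g,1)$, $(\tau,g,2)$, $(\tau,g,3)$, and leaves.

*Charges.* Let $q$ and $q'$ be modes of Players 1 and 2, and let $f$ be a rational affine function that is non-negative on $[-1,2]$. Consider the contacts
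$$(q,[0,3];q',[2,5];f(2)/3)\qquad\text{and}\qquad(q,[0,3];q',[-1,2];f(-1)/3).$$
When Player 1 has phase $\varphi\in[-1,2]$, their overlaps are $\varphi+1$ and $2-\varphi$, so together they charge $f(\varphi)$. In this way we charge:

- $4+g_1$ for $(\tau,g,1)$ against every mode of Player 1;
- $4+g_2$ for $(\tau,g,3)$ against $\tau$, and $8$ against every other mode;
- an additional $8$ for *idle*, $(\tau,g,1)$ and $(\tau,g,2)$ against every final mode of Player 1.

Suppose the play of Player 1 is faithful, and Player 2 ends with $(\tau,g,3)$ in round $t$. If Player 1 ends before round $t$, the third rule charges $8$. If her mode in round $t$ is not $\tau$, the second rule charges $8$. Otherwise, the first two rules charge $8+g(\varphi_{t-2},\varphi_t)\ge8$.

Suppose the play is not faithful. Let $t$ be the first round in which a demand $g$ of the current mode $\tau$ fails. The earlier phases lie in $[0,1]$, so $\varphi_t\in[-1,2]$. Let Player 2 idle for $t-2$ rounds and then choose $(\tau,g)$. Player 1 is not in a final mode before round $t$. By Lemma 7(1), Player 2 pays $8+g(\varphi_{t-2},\varphi_t)<8$. ∎

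**Theorem 14.** *Fix $k\ge2$ and $0<\epsilon<1$. Given a two-counter machine, we can construct a $k$-player one-clock congestion TNG whose PoS is $1$ if the machine halts, and exceeds $k-\epsilon$ otherwise. Consequently, for $k$-player one-clock congestion TNGs:*

1. *It is undecidable whether some NE has cost at most a given threshold.*
2. *No algorithm always returns an NE whose cost is at most $k-\epsilon$ times the infimum of the costs of NEs.*

*Proof.* Choose an integer $\Lambda\ge8$ with $k\Lambda>(k-\epsilon)(\Lambda+8)$. Add a gateway vertex with latency $\Lambda$ at load $k$, and $0$ at smaller loads. Every track begins with free waits that bring its player to the gateway for the interval $[2k,2k+1]$. Player $j$ has lead-in $2(j-1)$ there, so the tracks are separated.

After the gateway, Players 1 and 2 play the game of Lemma 13, and the others leave. Player 2 also has a route *quit*, on which she avoids all shared vertices and pays $\Lambda+8$.

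If Player 2 quits, all other players pay $0$, and the profile costs $\Lambda+8$. Every other profile costs at least $k\Lambda$. Hence $SO=\Lambda+8$.

A profile in which Player 2 quits is an NE iff each of her other routes costs at least $\Lambda+8$. By Lemma 13, such an NE exists iff the machine halts. This proves the claim on the PoS, and item 1 follows with threshold $\Lambda+8$. An algorithm as in item 2 would return an NE in which Player 2 quits exactly when the machine halts. ∎

It is observed in [5] that a TNG with strict guards need not have an NE. The construction above shows that such games cannot even be recognized.

**Corollary 15.** *It is undecidable whether a two-player one-clock congestion TNG with a single strict guard has an NE.*

*Proof.* Take the game of Theorem 14 with $k=2$. Let every non-quitting route of Player 2 end in one more private vertex, of latency $1$, that is entered with a reset and left under the guard $x>0$. No such route is a best response, since its last wait can be halved. The infimum of the costs of these routes is unchanged. So an NE exists iff the machine halts. ∎

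## 6 Time Bounds

We conclude with the time by which an NE ends. Let $W$ be the largest latency value of the normalized game.

**Theorem 16.** *Every TNG has an integral NE that ends by time*
$$\min\{\,N^k,\ (kWN+1)N\,\}.$$
*For all $k,B\ge2$, there is a $k$-player one-clock congestion TNG with $\chi\le 3$, $N=(kB)^{O(1)}$ and $W=O(k^3B^{k-1})$ in which no NE ends before time $B^{k-1}$.*

*Proof.* The first upper bound is Theorem 9. For the second, we use the best-response argument of [5, Theorem 15] with a different starting profile. By Lemma 4, applied to each player alone, some integral profile ends by time $N$. Its potential is at most $kWN$. While some player can improve, let her switch to the best response of Lemma 4. Each switch decreases $\Psi$ by at least $1$ and delays the end of the profile by at most $N$. This gives the bound.

For the lower bound, apply Lemma 11 to the $(B,k-1)$-cascade whose last stream is constant. Its tables have size polynomial in $k$ and $B$, and hence so does the network. In every NE, Player 1 plays at least $B^{k-1}$ rounds. ∎

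For $B\ge k$, the lower bound is $N^{\Omega(k)}$. Thus a bound that does not depend on the latencies needs an exponent linear in $k$. For $B=2$, the network has size polynomial in $k$ and the lower bound is $2^{k-1}=\Omega(W/k^3)$. Thus no bound of the form $\mathrm{poly}(k,N)\cdot W^{1-\delta}$ holds for any $\delta>0$.

## 7 Discussion and Future Work

For general congestion TNGs, the potential minimizer is essentially the best equilibrium one can guarantee. Finding any NE is PSPACE-hard, the exponent in the time bound is optimal up to a constant factor, and no better approximation of the cheapest NE is computable.

Theorems 12 and 14 and the lower bound of Theorem 16 use congestion latencies that vanish at load $1$. They do not cover cost sharing, or affine latencies with non-negative coefficients. In particular, we do not know whether a factor better than $H_k$ is computable for cost-sharing TNGs. Our lower bound on time uses one clock and small constants, so the exact joint dependence on $k$, $\chi$ and $|C|$ is also open. Finally, the cheap equilibria of Section 5 need arbitrarily precise delays, and it would be interesting to determine the complexity of finding the cheapest integral NE.
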